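# Exactly Uniform Solution Sampling Using Short Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to sample the solutions of a Boolean formula on $n$ variables by adding clauses to it and calling a constraint solver. The sampler of Ermon, Gomes and Selman does this in $L=\lceil n/\ell\rceil$ levels of $\ell$ variables. Their main theorem bounds the bias of one level by a factor $1+(2^\ell-1)/k$, assuming that $k$ uniform samples from the previous level are available. We remove both the assumption and the bias. Our sampler adds only clauses of length at most $\ell$, is exactly uniform on every satisfiable formula, and makes $2^{O(L)}\mathrm{poly}(n)$ solver calls in expectation. We also prove that any black-box sampler of this kind needs $2^{\Omega(L)}$ calls, even if it is allowed constant error. The best earlier hashing bound we know for constraints of length $\ell$ is $2^{O(L\log\ell)}$. Our method removes the logarithm for approximate model counting and for isolation as well.

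## 1 Introduction

Many inference tasks with hard constraints reduce to drawing a uniformly random solution of a Boolean formula. A complete solver finds solutions, but gives no control over which ones. It is therefore natural to ask how many solver calls a uniform sample costs, and how complicated those calls must be.

SearchTreeSampler, due to Ermon, Gomes and Selman [1], uses very simple calls. It descends the search tree $\ell$ variables at a time and extends $k$ partial assignments at each of its $L=\lceil n/\ell\rceil$ levels. Each call adds some unit clauses and at most $M=2^\ell$ other clauses, and introduces no new variables. Theorem 1 of [1] says that if the input to a level is uniform, then the probabilities of any two outputs $s,s'$ of that level satisfy

$$\frac{k}{M+k-1}\le\frac{P(s)}{P(s')}\le\frac{M+k-1}{k}.\tag{1}$$

As the authors point out, the input is generally not uniform once the levels are composed. The theorem thus gives no guarantee for the final samples.

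In this paper, we determine the cost of such a guarantee, up to the constant in the exponent and polynomial factors. We give a sampler, AliasSampler, for which $P(s)/P(s')=1$ for all solutions of every satisfiable formula. It needs no input samples, adds only clauses of length at most $\ell$, and makes $2^{O(L)}\mathrm{poly}(n)$ calls in expectation. Each level therefore costs a constant factor, independent of $M$. We then show that a constant factor per level is unavoidable.

These bounds locate the point at which (1) can be made unconditional. For $\ell\ge4\sqrt n$ and large $n$, our whole sampler makes at most $M$ expected calls, which is within the budget of a single level in [1]. For $\ell\le\sqrt n/6$, no black-box sampler with calls of this kind can guarantee (1) for its final output within the total budget of [1].

The main new tool is a family of short parity constraints. The information in a solution may be spread unevenly over the variables, and guessing how much of it lies in each block costs about $\log\ell$ bits per block. We avoid this guess by letting each constraint involve two blocks, paired as in the alias method for discrete distributions. A suitable pairing takes only two bits per block to describe.

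## 2 Problem Definition

Let $F$ be a satisfiable CNF formula on $n$ variables. We write $S\subseteq\{0,1\}^n$ for its set of solutions, $Z=|S|$, and $S[v]$ for the set of solutions with prefix $v$. As in [1], a *pseudosolution* of level $i$ is a prefix $v$ of length $i$ with $S[v]\neq\emptyset$. We fix an integer $\ell\ge2$ and put $M=2^\ell$ and $L=\lceil n/\ell\rceil$. The symbol $\log$ denotes the binary logarithm.

**Definition 1.** *An $\ell$-call asks whether $F\wedge G$ is satisfiable, where $G$ is a CNF formula on the variables of $F$ with at most $M$ clauses longer than $\ell$.*

A *black-box sampler* knows $n$ and $\ell$, learns about $F$ only through $\ell$-calls, and outputs a solution. We write $P(s)$ for the probability that it outputs $s$. The goal is $P(s)=1/Z$ with few calls.

The calls of SearchTreeSampler have the form in Definition 1. That algorithm also reads the assignments returned by the solver, but this is inessential, since the extensions of a pseudosolution by $\ell$ variables can be listed with $M$ yes/no calls. More generally, depth-first search with unit clauses finds the next solution of $F\wedge G$ in lexicographic order, or shows that there is none, in $O(n)$ calls. We list solutions in this way throughout.

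## 3 Background on Sampling with a Solver

We review three families of methods, ordered by the constraints they add.

### 3.1 Search Tree Methods

SearchTreeSampler makes $O(LkM)$ calls in total. It resembles a particle filter, and end-to-end bounds for particle filters depend on how well the particle weights predict the mass below each node; see Golowich et al. [2]. Without such information, exploring a fixed tree requires exponentially many queries in the worst case, as Stockmeyer showed for counting [3]. Clinch et al. [4] obtain exponential-time approximate counters by combining enumeration with sampling.

### 3.2 Short Parity Constraints

A parity constraint on $\ell$ variables is a conjunction of $2^{\ell-1}$ clauses of length $\ell$, so it fits in an $\ell$-call. Calabro, Impagliazzo, Kabanets and Paturi [5] used random constraints of this length to isolate a solution with probability $2^{-O(L\log^2\ell)}$, up to polynomial factors. Dell and Lapinskas [6] built an approximate counter on the same hash functions, with a corresponding overhead.

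Vyas and Williams [7] isolate a solution by hashing each block of variables separately and guessing how many constraints each block needs. This costs $2^{O(L\log\ell)}$ in the worst case, and less when there are few solutions. Theirs is the closest construction to ours, and the best worst-case exponent we know of. Sparse hashing has also been developed for practical model counting [8, 9], where the constraint length required by the guarantees grows with $n$.

### 3.3 Unrestricted Hashing

With long parity constraints or auxiliary variables, polynomially many calls suffice for almost uniform sampling [10, 11]. Bellare, Goldreich and Petrank obtain exact uniformity from a general NP oracle [12]. These methods lie outside Definition 1, and we do not improve their call counts. Our lower bound shows that their stronger calls are necessary for polynomial cost when $\ell=o(n/\log n)$.

## 4 Black-Box Sampling with Short Constraints

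### 4.1 An Alias Hashing Strategy

Split the variables into

$$b=\left\lceil \frac{n}{\lfloor \ell/2\rfloor}\right\rceil\le\min\{3L,n\}$$

blocks $V_1,\dots,V_b$ of size at most $\lfloor\ell/2\rfloor$. We write $[b]=\{1,\dots,b\}$.

**Definition 2.** *A table is a vector $c$ of $b$ nonnegative integers with sum $b$. Call $j$ heavy if $c_j>0$ and light otherwise, and let $h_1<\dots<h_r$ be the heavy indices. The table defines a map $\tau:[b]\to[b]$ as follows.*

- *The first $c_{h_1}-1$ light indices are sent to $h_1$, the next $c_{h_2}-1$ to $h_2$, and so on.*
- *$\tau(h_t)=h_{t+1}$ for $t<r$, and $\tau(h_r)=h_r$.*

There are $\binom{2b-1}{b}\le4^b$ tables. For $J\subseteq[b]$, put

$$\Gamma_c(J)=\{j\in[b]: j\in J\text{ or }\tau(j)\in J\}.$$

For an integer $u\ge0$, we draw a linear map $H\sim\mathcal H_u$ from $\{0,1\}^n$ to $\{0,1\}^{ub}$ in two steps. First choose a uniformly random table. Then, for every $j\in[b]$, choose $u$ independent uniformly random linear forms over $\mathbb F_2$ in the variables $V_j\cup V_{\tau(j)}$. Each form involves at most $\ell$ variables.

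The sets $S\cap H^{-1}(z)$ are called *cells*. For $x\in S$, define

$$q(x)=\mathbb E_{H\sim\mathcal H_u}\left[\frac1{|S\cap H^{-1}(Hx)|}\right]>0.$$

We can toss a coin with heads probability $q(x)$ without computing this number. Draw a fresh $H$ and start listing the cell of $x$. On finding its $j$th element, for $j\ge2$, stop and report tails with probability $1/j$. If the list runs out, report heads. A cell of size $\sigma$ gives heads with probability $\prod_{j=2}^{\sigma}(1-1/j)=1/\sigma$, as required.

The three procedures below turn this hash family into a sampler by known techniques. Algorithm 1 is the reduction from sampling to counting of Jerrum, Valiant and Vazirani [10]. It ends with a rarely executed exact correction, in the manner of Göbel, Liu, Manurangsi and Pappik [13]. Algorithm 3 cancels an unknown probability by a geometric waiting time, as in Karp, Luby and Madras [14]. Algorithms 2 and 3 apply to any $S[v]$ in place of $S$, by adding unit clauses.

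**Algorithm 1** AliasSampler$(S)$

Set $\varepsilon=1/(8n)$, $\rho=2^{-n^3}$ and $\delta=2^{-2n-3}\rho$. Repeat the following pass, with fresh randomness, until it returns.

1. Set $\hat Z\leftarrow\mathrm{Count}(S,\varepsilon,\delta)$ and $\pi\leftarrow1$, and let $v$ be the empty prefix.
2. Do the following $n$ times. Compute $Y_i=\mathrm{Count}(S[vi],\varepsilon,\delta)$ for $i=0,1$. Choose $i$ with probability $Y_i/(Y_0+Y_1)$, multiply $\pi$ by this probability, and append $i$ to $v$.
3. With probability $\min\{1,1/(2\hat Z\pi)\}$, *propose* $x=v$. Otherwise end the pass.
4. With probability $1-\rho$, return $x$.
5. Otherwise, list all of $S$. For each $y\in S$, compute the probability $\alpha(y)$ that a pass proposes $y$, and let $\alpha_{\min}$ be the least of these. Return $x$ with probability $1-\rho^{-1}(1-\alpha_{\min}/\alpha(x))$.

**Algorithm 2** Count$(S,\varepsilon,\delta)$

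1. If $S$ is empty, return $0$.
2. Set $T=\lceil2\cdot32^b/\varepsilon\rceil$ and $R=\lceil48\varepsilon^{-2}\rceil\,\lceil\log(2(n+1)/\delta)\rceil$.
3. For $u=\lceil n/b\rceil,\dots,1,0$, run $\mathrm{Trial}(S,u,T)$ independently $2^bRT$ times. If the number $X_u$ of successes is at least $R/2$, return $2^{(u-1)b}X_u/R$.
4. Return $1$.

**Algorithm 3** Trial$(S,u,T)$

1. Draw $H\sim\mathcal H_u$ and a uniform $z\in\{0,1\}^{ub}$, and list the cell $S\cap H^{-1}(z)$.
2. If the cell is empty, fail. Otherwise choose $x$ uniformly from it.
3. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Toss up to $t$ independent $q(x)$-coins, and fail at the first heads. If there is no heads, succeed.

### 4.2 Analysis

Our main result is the following.

**Theorem 1.** *For every $\ell\ge2$ and every satisfiable formula $F$, Algorithm 1 halts with probability one, and*

$$\frac{P(s)}{P(s')}=1\qquad\text{for all solutions }s,s'.$$

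*Its expected number of solver calls is $O(n^{10}64^b)=2^{O(L)}\mathrm{poly}(n)$. Each call adds $O(nM)$ clauses of length at most $\ell$ and no new variables. The same holds for sampling the pseudosolutions of any given level.*

*Proof.* We prove uniformity here, using Lemma 1 below, and bound the cost in Section 4.3.

For the analysis of one pass, imagine that an independent estimate of $|S[v]|$ is drawn in advance for every prefix $v$. An estimate is zero exactly when $S[v]$ is empty, so step 2 always reaches a solution. Let $\mathcal E$ be the event that every estimate has relative error at most $\varepsilon$. By Lemma 1, $\mathcal E$ fails with probability at most

$$\delta'=2^{n+1}\delta=2^{-n-2}\rho\le1/4.$$

Given the estimates, let $\pi(x)$ be the probability that step 2 reaches $x$. The pass proposes $x$ with conditional probability $\min\{\pi(x),1/(2\hat Z)\}$. The true ratios of counts along the path to $x$ multiply to $1/Z$. Hence on $\mathcal E$,

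$$\pi(x)\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^n\frac1Z\ge\frac3{4Z},
\qquad\text{while}\qquad \frac4{9Z}\le\frac1{2\hat Z}\le\frac4{7Z}.$$

So on $\mathcal E$ the minimum equals $1/(2\hat Z)$ for every $x\in S$. Putting $\alpha_*=\mathbb E[\mathbf 1_{\mathcal E}/(2\hat Z)]$, we obtain

$$\frac1{3Z}\le\alpha_*\le\alpha(x)\le\alpha_*+\delta'\qquad(x\in S).$$

It follows that

$$0\le1-\frac{\alpha_{\min}}{\alpha(x)}\le3Z\delta'\le\rho,$$

so the number in step 5 is a probability. Steps 4 and 5 together return a proposed $x$ with probability exactly $\alpha_{\min}/\alpha(x)$. A pass therefore returns each solution with the same probability $\alpha_{\min}$, and returns some solution with probability at least $1/3$. The passes are independent, which proves termination and uniformity.

For pseudosolutions of level $i$, run the algorithm on the first $i$ variables. If $G$ involves only these variables, then $F\wedge G$ is satisfiable exactly when some pseudosolution of level $i$ satisfies $G$. This is the only access to the set that the algorithm uses. □

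**Lemma 1.** *Let $0<\varepsilon\le1/2$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 2 returns a value in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ and, if $Z>0$, runs no trial with $u<u_0:=\lceil(\log Z)/b\rceil$.*

*Proof.* Assume $Z>0$. A trial chooses $x$ in step 2 with probability $2^{-ub}q(x)$. Its success probability is therefore

$$\sum_{x\in S}2^{-ub}q(x)\,\frac1T\sum_{t=0}^{T-1}(1-q(x))^t=\frac{W_u}{2^{ub}T},
\qquad W_u=\sum_{x\in S}\big(1-(1-q(x))^T\big).$$

Let $u\ge u_0$, and order the solutions as $x_1,\dots,x_Z$ by increasing $q$. Lemma 2 below, applied to $\{x_1,\dots,x_j\}$, gives

$$q(x_j)\ge\frac{j}{32^bZ}.\tag{2}$$

Consequently

$$0\le Z-W_u\le\sum_{j\ge1}e^{-jT/(32^bZ)}\le\frac{32^bZ}{T}\le\frac{\varepsilon Z}2 .$$

The variable $X_u$ is binomial with mean $m_u=RW_u2^{-(u-1)b}$. By the Chernoff bound,

$$|X_u-m_u|\le\frac\varepsilon2\max\{m_u,R/4\}$$

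except with probability $2e^{-\varepsilon^2R/48}\le\delta/(n+1)$. Regard all the $X_u$ as drawn in advance, and suppose this inequality holds for each of the at most $n+1$ values $u\ge u_0$.

If $m_u<R/4$, then $X_u<R/2$. So if the algorithm returns at some $u\ge u_0$, then $m_u\ge R/4$, and the returned value lies within a factor $1\pm\varepsilon/2$ of $W_u$. It thus lies within a factor $1\pm\varepsilon$ of $Z$.

Finally, $Z>2^{(u_0-1)b}$ gives $X_{u_0}\ge(1-\varepsilon/2)^2R\ge R/2$. The algorithm therefore returns at $u_0$ at the latest. □

The next lemma is the central step. It shows that every large set of solutions has a member whose cell is small reasonably often. The cell is measured in all of $S$.

**Lemma 2.** *Suppose $Z\le2^{ub}$. Every nonempty $B\subseteq S$ contains an $x$ with*

$$q(x)\ge\frac{|B|}{32^bZ}.$$

*Proof.* For $y\in S$, let $\mu_j(y)$ be the probability that a uniform element of $S$ agrees with $y$ on $V_j$, given that it agrees with $y$ on $V_1,\dots,V_{j-1}$. The numbers $a_j(y)=-\log\mu_j(y)$ are nonnegative and sum to $\log Z\le ub$.

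By Lemma 3 below, we can assign to each $y\in S$ a table $c$ such that

$$2^{-u|\Gamma_c(J)|}\le\prod_{j\in J}\mu_j(y)\qquad\text{for all }J\subseteq[b].\tag{3}$$

Some table $c$ is assigned to all members of a subset $B'\subseteq B$ with $|B'|\ge4^{-b}|B|$. Write $\Pr_c$ and $\mathbb E_c$ for probability and expectation over $H$, conditioned on this table.

We first count collisions inside $B'$. Let $x,y\in B'$, and let $J$ be the set of blocks on which they differ. A form attached to index $j$ separates $x$ from $y$ with probability $1/2$ if $j\in\Gamma_c(J)$, and never otherwise. By (3),

$$\Pr\nolimits_c[Hx=Hy]=2^{-u|\Gamma_c(J)|}\le\prod_{j\in J}\mu_j(y).$$

For fixed $x$ and $J$, these products sum to at most $1$ over all $y\in S$ that agree with $x$ outside $J$. To see this, build a string block by block. On a block outside $J$, copy $x$. On a block in $J$, draw from the distribution of that block in a uniform solution, conditioned on the string built so far. Abort if the string has no extension in $S$. This process produces each such $y$ with probability exactly $\prod_{j\in J}\mu_j(y)$.

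Put $\beta_z=|B'\cap H^{-1}(z)|$ and $\sigma_z=|S\cap H^{-1}(z)|$. Summing over $x\in B'$ and the $2^b$ sets $J$ gives

$$\mathbb E_c\sum_z\beta_z^2\le2^b|B'|.$$

We now account for the solutions outside $B'$. Sum only over nonempty cells, and write $\beta_z^3=(\beta_z/\sigma_z)\cdot\sigma_z\cdot\beta_z^2$. Since $\sum_z\sigma_z=Z$, Hölder's inequality gives

$$|B'|^3=\Big(\mathbb E_c\sum_z\beta_z\Big)^3\le\Big(\mathbb E_c\sum_z\frac{\beta_z}{\sigma_z}\Big)\cdot Z\cdot2^b|B'|.$$

Now $\sum_z\beta_z/\sigma_z=\sum_{x\in B'}1/\sigma_{Hx}$. Hence some $x\in B'$ satisfies

$$\mathbb E_c\Big[\frac1{\sigma_{Hx}}\Big]\ge\frac{|B'|}{2^bZ}\ge\frac{|B|}{8^bZ}.$$

The table $c$ is drawn with probability at least $4^{-b}$, and the lemma follows. □

The last lemma is Walker's alias method [15], built in a single sweep as in [16]. What matters for us is that the sweep can produce at most $4^b$ different pairings, however large or precise the weights are.

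**Lemma 3.** *Let $a_1,\dots,a_b\ge0$ be real numbers with sum at most $ub$. There is a table $c$ such that $\sum_{j\in J}a_j\le u|\Gamma_c(J)|$ for all $J\subseteq[b]$.*

*Proof.* After increasing $a_1$, we may assume that the sum is $ub$. Let $h_1<\dots<h_r$ be the indices with $a_j\ge u$, so that $r\ge1$. Let $g_1<\dots<g_{b-r}$ be the others. Define the cumulative deficits and excesses

$$D_i=\sum_{i'\le i}(u-a_{g_{i'}}),\qquad E_t=\sum_{t'\le t}(a_{h_{t'}}-u).$$

Then $D_0=E_0=0$ and $D_{b-r}=E_r$. Let $i(t)$ be the least $i\ge0$ with $D_i\ge E_t$, and put $e_t=D_{i(t)}-E_t$. The sequence $D_i$ increases strictly, in steps of at most $u$. Therefore

$$0=i(0)\le\dots\le i(r)=b-r,\qquad 0\le e_t\le u,\qquad e_0=e_r=0.$$

Set $c_{h_t}=1+i(t)-i(t-1)$ and $c_{g_i}=0$. These entries sum to $b$, so $c$ is a table.

Distribute the weights among $b$ bins. A light index $g$ puts its whole weight in bin $g$. The heavy index $h_t$ puts:

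- $u-a_g$ in each light bin $g$ with $\tau(g)=h_t$;
- $u-e_t$ in bin $h_t$;
- $e_{t-1}$ in bin $h_{t-1}$, if $t>1$.

The total placed by $h_t$ is

$$D_{i(t)}-D_{i(t-1)}+u-e_t+e_{t-1}=E_t-E_{t-1}+u=a_{h_t}.$$

Every bin $j$ receives exactly $u$, all of it from $j$ and $\tau(j)$. The whole weight of $J$ thus lies in the bins of $\Gamma_c(J)$. □

### 4.3 Complexity

We now complete the proof of Theorem 1. A hash function has $ub\le2n$ rows, each on at most $\ell$ variables. So every call adds $O(nM)$ clauses of length at most $\ell$.

*One trial.* A coin toss on a cell of size $\sigma$ searches for a next element $1+\sum_{j\le\sigma}1/j\le n+2$ times in expectation. It therefore costs $O(n^2)$ expected calls. The cell listed in step 1 has expected size $Z2^{-ub}$. Given $x$, the expected number of tosses is at most $1/q(x)$. Since $x$ is chosen with probability $2^{-ub}q(x)$, the expected number of tosses overall is at most $Z2^{-ub}$. A trial thus costs $O(n^2(1+Z2^{-ub}))$ expected calls.

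*One count.* Suppose $\delta\le2^{-n}$. A trial with $u\ge u_0$ costs $O(n^2)$ expected calls. A trial with $u<u_0$ costs $O(n^22^n)$, but by Lemma 1 it is reached with probability at most $\delta$. There are at most $(n+1)2^bRT$ trials, so Algorithm 2 makes

$$O\big(n^3\,64^b\,\varepsilon^{-3}\log(1/\delta)\big)\tag{4}$$

calls in expectation.

*One pass.* Steps 1 and 2 run Algorithm 2 a total of $2n+1$ times, with $\varepsilon=1/(8n)$ and $\log(1/\delta)=O(n^3)$. This gives $O(n^{10}64^b)$ expected calls. Step 5 makes $O(n2^n)$ calls and is reached with probability at most $2^{-n^3}$. The expected number of passes is at most $3$, which proves the bound in Theorem 1.

**Remark:** The expected work outside the solver is $M\,64^b\,\mathrm{poly}(n)$. Only step 5 needs comment. Once $S$ is known, the values $q(x)$ for all sets $S[v]$ can be computed by enumerating $2^{O(n^2)}$ hash functions. They determine the binomial laws in Algorithm 2, and hence the law of each estimate, which takes $2^{O(n)}$ values. Each $\alpha(y)$ is an expectation over $2n+1$ independent estimates. Exact rational arithmetic therefore carries out step 5 in time $2^{O(n^2)}$, which contributes $O(1)$ in expectation.

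## 5 Hard Sample Spaces

### 5.1 A single heavy branch

We first check that the hypothesis behind (1) cannot simply be dropped. Let $n=2h$, where $\ell$ divides $h$, and consider

$$\bigwedge_{i\le h<j}(\neg x_i\vee\neg x_j).$$

Every prefix of length $h$ is a pseudosolution. The zero prefix has $2^h$ completions, and every other prefix has one. By the symmetry of the tree down to depth $h$, SearchTreeSampler extends the zero prefix with probability at most $k2^{-h}$.

Some solution is therefore output with probability at most $k2^{-2h}$, and another with probability at least $(1-k2^{-h})2^{-h}$. Their ratio is at least $2^{n/2}/k-1$. Even with only two levels, bounded bias requires $k=\Omega(2^{n/2})$. For two levels, Theorem 1 uses polynomially many calls.

### 5.2 A subcube hidden in noise

The next family is hard for every black-box sampler. As in Stockmeyer's lower bounds [3], most solutions are placed where queries are unlikely to detect them. The formulas may be exponentially long, and the sampler sees them only through the solver.

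**Theorem 2.** *Let $n/\ell$ be larger than a suitable absolute constant. Suppose a black-box sampler is within total variation distance $1/2$ of uniform on every satisfiable formula with $n$ variables. Then on some formula its expected number of $\ell$-calls exceeds*

$$\tfrac1{10}\big\lfloor2^{\,n/(13(\ell+2))}\big\rfloor=2^{\Omega(L)}.$$

*Proof.* Put $w=\ell+2$, $\lambda=n/w$ and $Q=\lfloor2^{\lambda/13}\rfloor$. Suppose that the expected number of calls is at most $Q/10$ on every satisfiable formula. Below, $o(1)$ refers to $\lambda\to\infty$. Set

$$p=2^{1/(2w)}-1\ge\frac1{3w},\qquad\eta=\frac1{2(100Q)^2},\qquad K=\Big\lceil\frac{Q+5}\eta\Big\rceil.$$

Let $N$ be the set formed by $K$ independent uniform points of $\{0,1\}^n$. Independently, draw a uniform point $z$, and a set $A$ that contains each coordinate independently with probability $p$. Define the subcube

$$C=\{y: y_i=z_i\text{ for all }i\notin A\}.\tag{5}$$

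Our formula has solution set $N\cup C$.

By Chebyshev's inequality, $|A|\ge\lambda/4$ with probability at least $1-48/\lambda$. Also $K=O(2^{3\lambda/13})=o(2^{\lambda/4})$. So, on average over $N$ and $C$, a uniform solution lies in $C$ with probability $1-o(1)$.

Fix the sampler's random bits and stop it if it attempts more than $Q$ calls. It becomes a decision tree containing fewer than $2^Q$ queries $G$. Call $G$ *dense* if it is satisfied by at least an $\eta$ fraction of all assignments. Except with probability $2^Qe^{-\eta K}<0.01$, every dense query in the tree is satisfied by a point of $N$.

Fix such an $N$, and run the tree on the solution set $N$ alone. No query answered "no" is dense. By Lemma 4, the probability that a point of $C$ satisfies one of these queries is at most $Q\sqrt{2\eta}=0.01$. Otherwise the run on $N\cup C$ receives exactly the same answers.

The output of the run on $N$, if there is one, is independent of $C$. It lies in $C$ with probability $((1+p)/2)^n\le2^{-n/2}$.

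By Markov's inequality, the sampler is stopped with probability at most $0.1$. On $N\cup C$ it therefore outputs a point of $C$ with average probability at most $0.12+o(1)$. For some $N$ and $C$, its distance from uniform is then at least $0.88-o(1)$, a contradiction. □

**Lemma 4.** *Let $G$ be allowed in an $\ell$-call, and suppose it is satisfied by a fraction $\theta$ of all assignments. The random subcube (5) contains a solution of $G$ with probability at most $\sqrt{2\theta}$.*

*Proof.* For a solution $x$ of $G$, call a coordinate *sensitive* if flipping it falsifies $G$. Let $\mathrm{sens}_G(x)$ be the number of sensitive coordinates.

Suppose $C$ contains a solution of $G$, and let $x$ be one nearest to $z$ in Hamming distance. The coordinates where $x$ and $z$ differ all lie in $A$. They are also all sensitive, since otherwise a flip would give a nearer solution in $C$. A union bound over $x$ and over this set of coordinates bounds the probability by

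$$2^{-n}\sum_{x\models G}(1+p)^{\mathrm{sens}_G(x)}
\le\sqrt\theta\,\Big(2^{-n}\sum_{x\models G}2^{\mathrm{sens}_G(x)/w}\Big)^{1/2}.$$

Here we used Cauchy–Schwarz and $(1+p)^2=2^{1/w}$. At most $M=2^{w-2}$ clauses of $G$ are longer than $w$. By Lemma 5, the expression in the large parentheses is at most $(1-2^{1-w})^{-M}\le2$. □

The following lemma combines the satisfiability coding lemma of Paturi, Pudlák and Zane [17] with Schuler's width reduction [18].

**Lemma 5.** *Let $w\ge2$. If a CNF formula $G$ on $n$ variables has at most $t$ clauses longer than $w$, then*

$$\Psi(G):=2^{-n}\sum_{x\models G}2^{\mathrm{sens}_G(x)/w}\le(1-2^{1-w})^{-t}.$$

*Proof.* We may assume that no clause repeats a variable. If no clause is longer than $w$, then $\Psi(G)\le1$ by [17]; we recall the argument. Assign the variables in random order, obeying a unit clause on the current variable if there is one, and otherwise tossing a fair coin. Each sensitive coordinate of a solution $x$ gives the only true literal of some clause. Along the run that produces $x$, it is forced whenever it comes last in that clause, which has probability at least $1/w$. By Jensen's inequality, $x$ is produced with probability at least $2^{-n+\mathrm{sens}_G(x)/w}$. These probabilities sum to at most $1$.

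For the general case, use induction on $n+t$. Choose $w$ literals of a long clause. Let $G_1$ be $G$ with that clause shortened to these literals. Let $G_0$ be the formula on $n-w$ variables obtained from $G$ by making all these literals false.

The solutions of $G$ split into those of $G_1$ and those corresponding to solutions of $G_0$. On the first part, $\mathrm{sens}_G\le\mathrm{sens}_{G_1}$. On the second, $\mathrm{sens}_G\le\mathrm{sens}_{G_0}+w$. With $\kappa=(1-2^{1-w})^{-1}$, we get

$$\Psi(G)\le\Psi(G_1)+2^{1-w}\Psi(G_0)\le\kappa^{t-1}+2^{1-w}\kappa^t=\kappa^t.\qquad\square$$

**Remark:** Theorem 2 extends, with the loss of a factor $n+1$, to samplers that receive an arbitrary satisfying assignment from each successful call. The solver may return the lexicographically first one, which can be found with $n$ further $\ell$-calls.

### 5.3 Thresholds for the level size

Together, the two theorems show when (1) can hold for the final output.

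**Corollary 1.** *The following hold as $n\to\infty$.*

1. *If $\ell\ge4\sqrt n$, exactly uniform sampling is possible with at most $M$ expected $\ell$-calls.*
2. *If $\ell\le\sqrt n/6$ and $k=M$, no black-box sampler making $O(LkM)$ calls satisfies (1) for all pairs of solutions of every formula.*
3. *Exactly uniform sampling is possible with polynomially many expected $\ell$-calls if and only if $\ell=\Omega(n/\log n)$.*

*Proof.* In the first case $b\le\sqrt n/2+O(1)$, so Theorem 1 gives $O(n^{10}2^{3\sqrt n})\le M$ calls.

In the second case, (1) implies $P(s)\ge1/(2Z)$ for every solution, so the distance from uniform is at most $1/2$. Theorem 2 then requires $2^{(6/13-o(1))\sqrt n}$ calls, while $LkM\le n2^{\sqrt n/3}$.

The third statement follows directly from the two bounds. □

## 6 Model Counting and Isolation

SearchTreeSampler also yields an estimate of $Z$, which is evaluated experimentally in [1]. Algorithm 2 provides an estimate with a worst-case guarantee and an exponent of optimal order.

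**Corollary 2.** *For $0<\varepsilon\le1/2$, the number of solutions can be estimated with relative error $\varepsilon$ and failure probability $2^{-n}$ using $O(n^464^b\varepsilon^{-3})$ expected $\ell$-calls. For large $n/\ell$, any black-box algorithm that estimates it within a factor $2$ with probability $2/3$ needs $2^{\Omega(L)}$ expected $\ell$-calls.*

*Proof.* The upper bound is Lemma 1 together with (4).

For the lower bound, use the notation of Theorem 2, and suppose that the expected number of calls is always at most $Q/10$. With shared random bits, the runs on $N$ and on $N\cup C$ give the same output with probability at least $0.88$. Both are correct with probability at least $1/3$. Also $|N\cup C|>4|N|$ with probability $1-o(1)$. All three events then occur together with positive probability, which is impossible. □

The same hash family improves the isolation bounds of [5, 7].

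**Corollary 3.** *There is a distribution on systems of parity constraints of length at most $\ell$, depending only on $n$ and $\ell$, with the following property. For every nonempty $S\subseteq\{0,1\}^n$, exactly one element of $S$ satisfies the system with probability at least $2^{-O(L)}/n$.*

*Proof.* Choose $u$ uniformly from $\{0,\dots,\lceil n/b\rceil\}$, and impose $Hx=z$ with $H\sim\mathcal H_u$ and $z$ uniform. With probability at least $1/(n+1)$ we have $u=u_0$. In that case, (2) shows that the cell is nonempty with probability

$$2^{-ub}\sum_{x\in S}q(x)\ge\frac{2^{-ub}Z}{2\cdot32^b}\ge\frac2U,\qquad\text{where }U=4\cdot64^b.$$

Its expected size is at most $1$. By Markov's inequality, its size lies in $[1,U]$ with probability at least $1/U$.

We finish by hashing each block separately, as in [7]. Independently for each $j$, draw an integer $m_j\ge1$ with $\Pr[m_j=m]=2^{-m}$, and impose $m_j$ uniformly random affine equations on $V_j$.

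For the analysis, choose an element $x$ of the cell block by block. Among the elements consistent with the earlier choices, let $n_j$ be the number of values that occur on $V_j$, and take a least frequent one. Each choice divides the number of remaining elements by at least $n_j$, so $\prod_jn_j\le U$.

With probability at least $1/(4n_j)$ we have $m_j=\lceil\log n_j\rceil+1$. Given this, pairwise independence shows that the chosen value is the only one of the $n_j$ values to survive with probability at least $2^{-m_j-1}\ge1/(8n_j)$. If this happens in every block, then $x$ is the only survivor. The overall probability is at least $32^{-b}U^{-3}/(n+1)=2^{-O(L)}/n$. □

## 7 Conclusions

We replaced the conditional, single-level bias bound of [1] by exact uniformity of the final output, using only short clauses on the original variables. The number of solver calls needed is $2^{\Theta(n/\ell)}$ up to polynomial factors, both for sampling and for approximate counting. The upper bound comes from sharing parity constraints between pairs of blocks according to an alias table. The lower bound comes from the fact that a sparse set defined by short clauses rarely meets a random subcube of dimension about $n/(3\ell)$.

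Our constants in the exponent do not match. For large $\ell$ and $n/\ell$, the coefficient of $n/\ell$ lies between about $1/13$ and $12$, and its exact value remains open. We have not evaluated the sampler experimentally.

## References

[1] S. Ermon, C. Gomes, B. Selman. Uniform solution sampling using a constraint solver as an oracle. UAI, 2012. arXiv:1210.4861.

[2] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[3] L. Stockmeyer. On approximation algorithms for #P. SIAM Journal on Computing 14, 1985.

[4] K. Clinch, S. Gaspers, S. Mackenzie, Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.

[5] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. Journal of Computer and System Sciences 74, 2008.

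[6] H. Dell, J. Lapinskas. Fine-grained reductions from approximate counting to decision. STOC, 2018. arXiv:1707.04609.

[7] N. Vyas, R. Williams. On Super Strong ETH. Journal of Artificial Intelligence Research 70, 2021.

[8] S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Low-density parity constraints for hashing-based discrete integration. ICML, 2014.

[9] K. S. Meel, S. Akshay. Sparse hashing for scalable approximate model counting: Theory and practice. LICS, 2020.

[10] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science 43, 1986.

[11] R. Delannoy, K. S. Meel. On almost-uniform generation of SAT solutions: The power of 3-wise independent hashing. LICS, 2022.

[12] M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. Information and Computation 163, 2000.

[13] A. Göbel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

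[14] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. Journal of Algorithms 10, 1989.

[15] A. J. Walker. An efficient method for generating discrete random variables with general distributions. ACM Transactions on Mathematical Software 3, 1977.

[16] L. Hübschle-Schneider, P. Sanders. Parallel weighted random sampling. ESA, 2019.

[17] R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. Chicago Journal of Theoretical Computer Science, 1999.

[18] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. Journal of Algorithms 54, 2005.
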